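# Extreme Superquantile Optimization: Second-Order Stationarity at a Dimension-Free, Near-Optimal Cost under Frobenius Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of the Conditional Value at Risk (CVaR), at tail level $\rho$, of a return in $[0,1]$. The return is sampled from a family of distributions with an unconstrained parameter $\omega\in\mathbb R^p$. Suppose that the Hessian of the objective is bounded by $L$ and is $M$-Lipschitz, both in Frobenius norm. For $\varepsilon\le\min\{M/L,\sqrt L/2\}$, we give a stochastic approximation algorithm that uses $\tilde O(L^4/(\rho\varepsilon^8))$ samples, whatever the value of $p$. At its output, the expected gradient norm is at most $\varepsilon$, and the expected positive part of the largest Hessian eigenvalue is at most $\sqrt{M\varepsilon}$. For small $\varepsilon$ and large $p$ this cost is optimal up to logarithms, even among methods that use importance sampling. For first-order stationarity we determine the high-dimensional cost up to constants, and we show that no weaker Schatten norm allows a dimension-free bound.

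## 1 Introduction

Value at Risk and CVaR describe the tail of a random return. Let $\{\mathbb P_\omega:\omega\in\mathbb R^p\}$ be a measurable family of distributions, let $\mathbf X\sim\mathbb P_\omega$, and let $Y=\phi(\mathbf X)$ be a bounded return, scaled to lie in $[0,1]$. The upside Value at Risk at level $\rho\in(0,1]$ is the largest $\gamma$ with $\mathbb P(Y\ge\gamma)\ge\rho$. The corresponding CVaR, or superquantile (Rockafellar & Uryasev, 2002), is

$$C(\omega)=\min_\gamma\Big\{\gamma+\frac1\rho\mathbb E(Y-\gamma)_+\Big\}=\int_0^1\min\Big\{1,\frac{\mathbb P(Y>u)}\rho\Big\}\,du. \tag{1}$$

We wish to maximize $C$ from samples of $Y$ when $\rho$ may be extremely small and $p$ very large.

Our starting point is Theorem 3 of *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation*, cited below as ERM. It concerns a simultaneous perturbation method, and it relies on bounded third derivatives of $C$ (Lemma 7 of ERM). It makes two assertions, both on the event that the iterates stay bounded. First, the iterates approach the set $\{\nabla C=0\}$. Second, if that set is discrete, they approach the part of it where $\nabla^2C\preceq0$. No rate is given.

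Using different algorithms, we obtain both kinds of stationarity without assuming bounded iterates or a discrete critical set. We also determine their sample cost in high dimension.

### 1.1 Related Work

CVaR has been optimized by likelihood ratio gradients (Tamar et al., 2015) and by the simultaneous perturbations of Spall (1992). Hu et al. (2025) prove almost sure local convergence, with a rate for strongly convex problems. For nonconvex problems, Bhavsar & Prashanth (2020) analyze perturbation methods with biased batch estimates, including CVaR. Their bound for gradient norm $\varepsilon$ is $O(p^4\varepsilon^{-6})$ iterations, and the square of this in samples.

Zeroth-order bounds usually grow with $p$ (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). The closest work on removing this growth is Yue et al. (2023). They replace $p$ by the sum of the Hessian's singular values, or of their square roots, and their second-order bound retains a term $p\varepsilon^{-3/2}$. Trace conditions are studied further in arXiv:2612.06907 and by Peng et al. (2026). A Frobenius bound is weaker, since it allows a trace norm of $\sqrt p\,L$. Frobenius-Lipschitz Hessians appear in Yu et al. (2024) for strongly convex problems.

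Several of our tools are borrowed:

- The second-order tolerance $\sqrt{M\varepsilon}$ is from Nesterov & Polyak (2006). The reflection argument for leaving a saddle is adapted from Jin et al. (2021).
- Multilevel estimation (Giles, 2008) was applied to CVaR by Levy et al. (2020).
- Comparisons along random directions are used by Bergou et al. (2020), and decreasing Gaussian smoothing by Iwakiri et al. (2022).
- Convergence of gradients without bounded iterates is studied by Bertsekas & Tsitsiklis (2000).
- Aras et al. (2019) bound mutual information through logarithmic Sobolev inequalities.

### 1.2 Our contribution

Theorem 2 gives second-order stationarity with $\tilde O(L^4/(\rho\varepsilon^8))$ samples when the Hessian is bounded and Lipschitz in Frobenius norm. Every family satisfying the hypothesis of ERM meets these conditions with some constants. The main new ingredient is Lemma 3: under Gaussian perturbation, such a Hessian concentrates in operator norm at a rate independent of $p$.

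Theorem 1 gives first-order stationarity from the Hessian bound alone, with no logarithmic factor. Theorem 3 shows that, in high dimension, Theorem 1 is optimal up to a constant and Theorem 2 up to logarithms. It also shows that a Schatten-$q$ bound with $2<q<\infty$ forces the extra factor $p^{2-4/q}$.

### 1.3 Paper Outline

Section 2 collects standard tools. Section 3 presents the assumptions, the algorithms and their analysis. Section 4 gives the lower bound. The longer proofs are in the Appendix.

### 1.4 Summary of Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The Schatten norm $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values. We set $\lambda_+(H)=\max\{\lambda_{\max}(H),0\}$ and $\operatorname{sign}(0)=1$. The letter $Z$, with or without indices, denotes a standard Gaussian vector in $\mathbb R^p$. The smoothing of a function $u$ is $u_v(x)=\mathbb E\,u(x+\sqrt vZ)$.

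The estimate $\widehat C_N(\omega)$ is (1) evaluated at the empirical law of $N$ fresh samples of $Y$ under $\mathbb P_\omega$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ also hides powers of $\log(L/\varepsilon^2)$.

## 2 Background

Gaussian smoothing satisfies

$$\mathbb E\,u_v(x+\sqrt sZ)=u_{v+s}(x). \tag{2}$$

If $|b|\le\beta$, then Cauchy–Schwarz, applied to $\nabla b_v=v^{-1/2}\mathbb E[bZ]$ and $\nabla^2b_v=v^{-1}\mathbb E[b(ZZ^\top-I)]$, gives

$$\|\nabla b_v\|\le\beta/\sqrt v,\qquad\|\nabla^2b_v\|_F\le\sqrt2\,\beta/v. \tag{3}$$

We use three classical inequalities.

- **Gaussian Poincaré inequality.** For a Lipschitz map $U$ into a Euclidean space, $\mathbb E\|U(Z)-\mathbb EU(Z)\|^2\le\sum_i\mathbb E\|\partial_iU(Z)\|^2$.
- **Transport inequality** (Talagrand, 1996). A random vector $W$ with law $\mu$ can be coupled with $Z$ so that $\mathbb E\|W-Z\|^2\le2\,\mathrm{KL}(\mu,\mathcal N(0,I))$. The Knothe–Rosenblatt coupling achieves this bound and depends measurably on the density of $\mu$.
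- **Logarithmic Sobolev inequality on the cube** (Gross, 1975). If $a$ is uniform on $\{\pm1\}^k$ and $a^j$ is $a$ with bit $j$ flipped, then $\operatorname{Ent}(u^2)\le\frac12\sum_j\mathbb E(u(a)-u(a^j))^2$.

The empirical superquantile is accurate without any assumption on a density.

**Lemma 1.** *Let $X=\sqrt{N\rho}\,|\widehat C_N(\omega)-C(\omega)|$. Then $\mathbb EX\le1$. If $N\rho\ge1$, then also $\mathbb Ee^X\le6$.*

*Proof.* Fix $u$. Let $\pi=\mathbb P(Y>u)$, let $\hat\pi$ be its empirical version, and put $r=\max\{\pi,\rho\}$. Then

$$|\min\{1,\hat\pi/\rho\}-\min\{1,\pi/\rho\}|\le|\hat\pi-\pi|/r.$$

This is clear for $\pi\le\rho$. For $\pi>\rho$, the left side is $(1-\hat\pi/\rho)_+\le(1-\hat\pi/\pi)_+$.

By (1), $X\le\int_0^1X_u\,du$, where $X_u=N|\hat\pi-\pi|/\sqrt{Nr}$ satisfies $\mathbb EX_u^2\le1$. For $|t|\le1$ we have $\mathbb Ee^{tN(\hat\pi-\pi)}\le e^{N\pi t^2}$. Taking $t=\pm(Nr)^{-1/2}$ gives $\mathbb Ee^{X_u}\le2e$. Jensen's inequality finishes the proof. $\square$

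## 3 Superquantile Optimization Algorithm

**Assumption (A1):** $C$ is twice continuously differentiable and $\|\nabla^2C(\omega)\|_F\le L$ for all $\omega$.

**Assumption (A2):** $\|\nabla^2C(\omega)-\nabla^2C(\omega')\|_F\le M\|\omega-\omega'\|$ for all $\omega,\omega'$.

Both assumptions pass from $C$ to $C_v$. If all third partial derivatives are bounded by $\alpha$, as in ERM, then (A2) holds with $M=\alpha p^{3/2}$. Since $0\le C\le1$, a second difference with unit step then gives (A1) with $L=\sqrt p\,(2+M/3)$.

The constants can also be independent of $p$. Suppose the risk factors $\mathbf X$ have law $\mathcal N(\omega,I)$. A payoff $\phi_0(\mathbf X)\in[0,1]$ occurs with conditional probability $\pi(\mathbf X)\le\rho$, and the return is zero otherwise. Then $C=b_1$ with $b=\pi\phi_0/\rho$. Bessel's inequality for Hermite polynomials gives $L=\sqrt2$ and $M=\sqrt6$ for all measurable $\pi$ and $\phi_0$. The trace need not be bounded: for $b=\mathbb I_{\{\|x\|^2\le p\}}$, $|\operatorname{tr}\nabla^2C(0)|$ has order $\sqrt p$.

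A random step of variance $s$ per coordinate changes the expected objective by about $\frac s2\operatorname{tr}\nabla^2C$. Both algorithms avoid this term in the same way. They ascend $C_v$, and they reduce $v$ by exactly the variance of each step. By (2), Gaussian noise then costs nothing in expectation.

### 3.1 Approximation Error Bounds

The next two lemmas transfer stationarity from $C_v$ at $x$ to $C$ at $x+\sqrt vZ$.

**Lemma 2.** *Let $u$ satisfy (A1), let $c>0$, and put $g=\nabla u_{c^2}(x)$. Then*

$$\mathbb E\|\nabla u(x+cZ)-g\|^2\le c^2L^2,\qquad \mathbb E\Big(\frac{u(x+cZ)-u(x-cZ)}2-c\,g^\top Z\Big)^2\le c^4L^2.$$

*Proof.* The first bound is the Poincaré inequality. A second application shows that $u(x+cZ)-c\,g^\top Z$ has variance at most $c^4L^2$. The second expression is the second moment of the odd part of this function, which is at most its variance. $\square$

Applying the Poincaré inequality directly to the Hessian would cost a factor $\sqrt p$. We apply it to the square of the centered Hessian and use the symmetry of third derivatives.

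**Lemma 3.** *Let $u$ satisfy (A1) and (A2), and put $K=\nabla^2u(x+cZ)-\nabla^2u_{c^2}(x)$. Then*

$$\mathbb E\|K\|^2\le c^2M^2+2cML.$$

*Proof.* The tensor $\mathcal T=\nabla^3u(x+cZ)$ exists almost surely and is symmetric. Its contraction with a vector $w$ satisfies $\|\mathcal T[w]\|_F\le M\|w\|$.

For a fixed unit vector $e$, the Jacobian of $Z\mapsto Ke$ is $c\,\mathcal T[e]$. The Poincaré inequality gives $\mathbb E\|Ke\|^2\le c^2M^2$. Hence $\|\mathbb EK^2\|\le c^2M^2$.

Next, $\partial_i(K^2)=c(\mathcal T[e_i]K+K\mathcal T[e_i])$, where $(e_i)$ is the standard basis. By symmetry of $\mathcal T$,

$$\sum_i\|\mathcal T[e_i]K\|_F^2=\sum_{i,k,j}\Big(\sum_l\mathcal T_{ikl}K_{lj}\Big)^2=\sum_j\|\mathcal T[Ke_j]\|_F^2\le M^2\|K\|_F^2.$$

Since $\mathbb E\|K\|_F^2\le L^2$, the Poincaré inequality gives $\mathbb E\|K^2-\mathbb EK^2\|_F^2\le4c^2M^2L^2$. The claim follows from $\|K\|^2\le\|\mathbb EK^2\|+\|K^2-\mathbb EK^2\|_F$. $\square$

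### 3.2 Algorithm (First-Order Version)

---
**Algorithm 1** [First-order superquantile optimization]

1. **Input:** $\omega_0$ and positive perturbation sizes $c_0>c_1>\cdots$.
2. Set $a_t=(c_t^2-c_{t+1}^2)^{1/2}$ and $N_t=\lceil1/(\rho L^2c_t^4)\rceil$.
3. **For** $t=0,1,\dots$, draw $Z_t$ and set
$$\xi_t=\operatorname{sign}\big(\widehat C_{N_t}(\omega_t+c_tZ_t)-\widehat C_{N_t}(\omega_t-c_tZ_t)\big),\qquad\omega_{t+1}=\omega_t+a_t\xi_tZ_t.$$
---

**Theorem 1.** *Let (A1) hold.*

*(a) If $c_t=(t+1)^{-\kappa}$ with $\kappa\in(1/4,1/2]$, then almost surely $C(\omega_t)$ converges and $\nabla C(\omega_t)\to0$.*

*(b) Let $0<\varepsilon\le\sqrt L$, $T=\lceil10^4L^2/\varepsilon^4\rceil$ and $c_t^2=(2T-t)/(4LT^{3/2})$. Run $T$ steps and return $\hat\theta=\omega_\tau+c_\tau Z_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$. This uses $O(L^4/(\rho\varepsilon^8))$ samples, and $\mathbb E\|\nabla C(\hat\theta)\|\le\varepsilon$.*

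*Proof.* See the Appendix. $\square$

### 3.3 Algorithm (Second-Order Version)

To leave a saddle, an algorithm must respond to gradients much smaller than $\varepsilon$. We therefore use a multilevel estimate whose mean is itself a gradient field.

Fix $J\ge1$ and, for $0\le j\le J$, put

$$n_j=\lceil2^j/\rho\rceil,\qquad B_j=3J\,2^{-j/2},\qquad\sigma_J^2=9J^2(J+1)2^{-J}.$$

Let $\Delta_0=\widehat C_{n_0}$ and $\Delta_j=\widehat C_{n_j}-\widehat C_{n_{j-1}}$ for $j\ge1$. Define

$$G(x,v)=\frac1{\sqrt v}\sum_{j=0}^J\frac{B_j}{2^{J-j}}\sum_{i=1}^{2^{J-j}}\xi_{ji}Z_{ji},\qquad\xi_{ji}=\operatorname{sign}\big(\Delta_j(x+\sqrt vZ_{ji})+U_{ji}\big). \tag{4}$$

Here $U_{ji}$ is uniform on $[-B_j,B_j]$, and every term uses fresh randomness.

**Lemma 4.** *There is a function $\widetilde C$, not depending on $(x,v)$, with $|\widetilde C-C|\le15\sigma_J$ and the following property. On an extended probability space,*

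$$G(x,v)=\nabla\widetilde C_v(x)+\frac{\sigma_J}{\sqrt v}(Z+D),\qquad\mathbb ED=0,\quad\mathbb E\|D\|^2\le2.$$

*The vectors $Z$ and $D$ may be dependent. Computing $G$ takes at most $4(J+1)2^J/\rho$ samples.*

*Proof.* See the Appendix. $\square$

We state the second algorithm in units where $L=1$. These are obtained by replacing $\omega$ with $\sqrt L\,\omega$.

---
**Algorithm 2** [Second-order superquantile optimization]

1. **Input:** $\omega_0$ and an accuracy $\eta\in(0,1/e)$.
2. Set $\ell=\log(1/\eta)$, $T=\lceil\ell^4/\eta^2\rceil$, $s=\eta^2/(2T)$ and $v_t=\eta^2-ts$.
3. Let $J$ be the least positive integer with $\sigma_J^2\le10^{-5}s\eta^2$.
4. **For** $t=0,\dots,T-1$, draw a fresh $\bar Z_t$ and set
$$\omega_{t+1}=\omega_t+\tfrac14G(\omega_t,v_t)+\big(s-\sigma_J^2/(16v_t)\big)^{1/2}\bar Z_t.$$
5. **Return** $\hat\theta=\omega_\tau+\sqrt{v_\tau}Z$, with $Z$ fresh and $\tau$ uniform on $\{0,\dots,\lfloor T/2\rfloor\}$.
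---

The algorithm does not need to know $M$.

### 3.4 Convergence Analysis

Put $F_t=\widetilde C_{v_t}$, $g_t=\nabla F_t(\omega_t)$ and $H_t=\nabla^2C_{v_t}(\omega_t)$. Since $v_t\ge\eta^2/2$, Lemma 4 turns the update into

$$\omega_{t+1}=\omega_t+\tfrac14g_t+\sqrt sZ_t+D_t. \tag{5}$$

Given the past, the law of $(Z_t,D_t)$ depends only on $(t,\omega_t)$. Under this law $Z_t$ is standard Gaussian, $\mathbb ED_t=0$ and $\mathbb E\|D_t\|^2\le10^{-5}s$.

Moreover $\sigma_J\le\eta^3/\ell^2$, so (3) gives the uniform bounds

$$|F_t-C_{v_t}|=O(\eta^3),\qquad\|\nabla(F_t-C_{v_t})\|=O(\eta^2),\qquad\|\nabla^2(F_t-C_{v_t})\|_F=O(\eta/\ell^2). \tag{6}$$

In the next two lemmas, (A1) holds with $L=1$, and $\eta$ is below an absolute constant.

**Lemma 5.** $\sum_{t<T}\mathbb E\|g_t\|^2\le8$.

*Proof.* By (6), $\|\nabla^2F_t\|_F\le2$. Condition on the past, and put $x=\omega_t+g_t/4$ and $y=x+\sqrt sZ_t$. Taylor's formula gives $F_t(x)\ge F_t(\omega_t)+\frac3{16}\|g_t\|^2$. By (2), $\mathbb EF_{t+1}(y)=F_t(x)$.

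Since $D_t$ is centered, Lemma 2 and Cauchy–Schwarz give $|\mathbb E\nabla F_{t+1}(y)^\top D_t|\le2s$. The second-order Taylor term in $D_t$ is at most $s$ in expectation. Therefore

$$\mathbb EF_{t+1}(\omega_{t+1})\ge F_t(\omega_t)+\tfrac3{16}\|g_t\|^2-3s.$$

Summing gives $\frac3{16}\sum_t\mathbb E\|g_t\|^2\le1+O(\eta^2)\le\frac32$. $\square$

The next lemma shows that every visit to a point of positive curvature uses up part of this budget.

**Lemma 6.** *Let (A2) hold with $\eta\le M\le1/\eta$. Let $\lambda\in[\sqrt{M\eta},1]$ and $n=\lceil25\ell/\lambda\rceil+1$. Then $n\le T/2$. For $t\le T/2$, on the event $\{\lambda_{\max}(H_t)\ge\lambda\}$,*

$$\mathbb E\Big[\sum_{j=0}^{n-1}\|g_{t+j}\|^2\,\Big|\,\omega_t\Big]\ge\frac1{400^2M^2n^3}.$$

*Proof.* See the Appendix. $\square$

These lemmas yield the main theorem.

**Theorem 2.** *Let (A1) and (A2) hold, and let $0<\varepsilon\le\sqrt L/2$. Run Algorithm 2 from any starting point with $\eta=\eta_0\varepsilon/\sqrt L$, where $\eta_0$ is a suitable absolute constant. It uses*

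$$O\Big(\frac{L^4}{\rho\,\varepsilon^8}\log^{12}\frac L{\varepsilon^2}\Big)$$

*samples, and its output, in the original units, satisfies*

$$\mathbb E\|\nabla C(\hat\theta)\|\le\varepsilon,\qquad\mathbb E\,\lambda_+\big(\nabla^2C(\hat\theta)\big)\le\sqrt{\max\{M,L\varepsilon\}\,\varepsilon}.$$

*Proof.* See the Appendix. $\square$

**Corollary 1.** *Under (A1) and (A2), let $\hat\theta_k$ be the output for $\varepsilon=2^{-k}\sqrt L$, $k\ge1$. Almost surely, $\nabla C(\hat\theta_k)\to0$ and $\lambda_+(\nabla^2C(\hat\theta_k))\to0$. Hence every limit point satisfies $\nabla C=0$ and $\nabla^2C\preceq0$, whether or not the critical set is discrete.*

*Proof.* Both expectations in Theorem 2 are summable in $k$. $\square$

**Remark.** The bounds count samples of the return. Each vector operation still costs $O(p)$. The proofs use an unconstrained parameter, and the output may lie at distance of order $\varepsilon\sqrt p/L$ from the start even when $C$ is constant. As in ERM, the conclusions are necessary conditions for a local maximum.

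## 4 Lower Bound

We now give the algorithm more power. It knows the family and may evaluate $\phi$, without noise, at any points it chooses. This includes all adaptive importance sampling schemes.

**Theorem 3.** *Let $q\in[2,\infty)$, $\Lambda=L/(2000\varepsilon^2)\ge10$ and $p\ge\Lambda^q$. There is $\sigma>0$ for which the family $\mathbb P_\omega=\mathcal N(\omega,\sigma^2I_p)$ has the following property. Suppose a randomized algorithm returns $\hat\theta$ after at most*

$$\frac{\Lambda^4\,p^{2-4/q}}{16\rho}$$

*evaluations. Then there is a continuous $\phi:\mathbb R^p\to[0,1]$ for which $C$ is smooth, $\sup_\omega\|\nabla^2C(\omega)\|_{S_q}\le L$, and $\mathbb E\|\nabla C(\hat\theta)\|>\varepsilon$. For $q=2$, this $C$ also satisfies (A2) with $M=160L\varepsilon$.*

*Proof.* See the Appendix. $\square$

**Remark.** In this range of parameters, the case $q=2$ shows that Theorem 2 is optimal up to logarithms for every $M\ge160L\varepsilon$. For general $q$ we have $\|H\|_F\le p^{1/2-1/q}\|H\|_{S_q}$. Theorems 1 and 3 therefore identify the first-order cost as

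$$\Theta\Big(\frac{p^{2-4/q}L^4}{\rho\,\varepsilon^8}\Big).$$

We claim no optimality for $p<\Lambda^q$, where bounds that depend on $p$ can be smaller.

## 5 Conclusion

When the Hessian of the superquantile is bounded and Lipschitz in Frobenius norm, both stationarity conditions in Theorem 3 of ERM can be met approximately at a sample cost independent of the dimension. In high dimension, the powers of $\rho$, $L$ and $\varepsilon$ in that cost cannot be improved. We leave open whether the logarithms in Theorem 2 are needed, and whether (A2) can be weakened to the operator norm.

## References

- Aras, E., Lee, K.-Y., Pananjady, A., Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Bergou, E., Gorbunov, E., Richtárik, P. (2020). Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*
- Bertsekas, D., Tsitsiklis, J. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.*
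- Bhavsar, N., Prashanth, L. A. (2020). Non-asymptotic bounds for stochastic optimization with biased noisy gradient oracles. arXiv:2002.11440.
- ERM. *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation.* Manuscript.
- Ghadimi, S., Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Hu, J., Song, M., Fu, M., Peng, Y. (2025). Simulation optimization of conditional value-at-risk. *IISE Trans.*
- Iwakiri, H., Wang, Y., Ito, S., Takeda, A. (2022). Single loop Gaussian homotopy method for non-convex optimization. *NeurIPS*.
- Jin, C., Netrapalli, P., Ge, R., Kakade, S., Jordan, M. (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM*.
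- Levy, D., Carmon, Y., Duchi, J., Sidford, A. (2020). Large-scale methods for distributionally robust optimization. *NeurIPS*.
- Nesterov, Y., Polyak, B. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.*
- Nesterov, Y., Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*
- Peng, Y., Tang, Z., Jia, W. (2026). Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
- *Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions* (2026). arXiv:2612.06907.
- Rockafellar, R. T., Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Bank. Finance*.
- Spall, J. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*.
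- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Tamar, A., Glassner, Y., Mannor, S. (2015). Optimizing the CVaR via sampling. *AAAI*.
- Yu, Q., Wang, Y., Huang, B., Lei, Q., Lee, J. (2024). Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. *NeurIPS*.
- Yue, P., Yang, L., Fang, C., Lin, Z. (2023). Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.

## Appendix

**Proof of Theorem 1:**

Write $f_t=C_{c_t^2}$ and, in this proof only, $g_t=\nabla f_t(\omega_t)$. Condition on the past and omit the index $t$ from $a,c,g,\xi,\omega,Z$.

By Lemmas 1 and 2, half the difference defining $\xi$ equals $c\,g^\top Z+r$, where $\mathbb E|r|\le2c^2L$. For real $y$ and $r$ we have $y\operatorname{sign}(y+r)\ge|y|-2|r|$. Hence

$$\mathbb E[\xi\,g^\top Z]\ge\sqrt{2/\pi}\,\|g\|-4cL.$$

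Split $z\mapsto f_{t+1}(\omega+az)$ into its even part $u^{\rm e}$ and odd part $u^{\rm o}$. Then $f_{t+1}(\omega_{t+1})=u^{\rm e}(Z)+\xi u^{\rm o}(Z)$. By (2), $\mathbb Eu^{\rm e}(Z)=f_t(\omega)$. By (2) and Lemma 2, $\mathbb E|u^{\rm o}(Z)-a\,g^\top Z|\le a^2L$. As $a\le c$,

$$\mathbb Ef_{t+1}(\omega_{t+1})\ge f_t(\omega)+a\big(\sqrt{2/\pi}\,\|g\|-5cL\big).$$

Since $0\le f_t\le1$, summation gives

$$\sum_{t<T}a_t\mathbb E\|g_t\|\le\sqrt{\pi/2}\,\Big(1+5L\sum_{t<T}a_tc_t\Big). \tag{7}$$

*Part (a).* Here $a_t$ has order $t^{-\kappa-1/2}$. Thus $\sum a_t=\infty$, while $\sum a_tc_t$ and $\sum a_t^2$ are finite.

Put $y_t=\|\nabla C(\omega_t)\|$ and $d_t=\|\omega_{t+1}-\omega_t\|=a_t\|Z_t\|$. Since $y_t\le\|g_t\|+Lc_t\sqrt p$, (7) gives $\sum a_t\mathbb Ey_t<\infty$. As $Z_t$ is independent of $\omega_t$, the series $\sum a_ty_t$, $\sum d_ty_t$ and $\sum d_t^2$ are all almost surely finite. Now

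$$|y_{t+1}^2-y_t^2|\le2Ly_td_t+L^2d_t^2,\qquad|C(\omega_{t+1})-C(\omega_t)|\le y_td_t+Ld_t^2/2.$$

So $y_t$ and $C(\omega_t)$ converge. The limit of $y_t$ is zero because $\sum a_t=\infty$.

*Part (b).* Here $a_t=a=1/(2\sqrt L\,T^{3/4})$ and $c_t\le\sqrt{2T}\,a$. By (7) and Lemma 2,

$$\mathbb E\|\nabla C(\hat\theta)\|\le\frac2{aT}+8L\sqrt{2T}\,a\le10\sqrt L\,T^{-1/4}\le\varepsilon.$$

Also $N_t\le\lceil16T/\rho\rceil$, so at most $34T^2/\rho$ samples are used. $\square$

**Proof of Lemma 4:**

Lemma 1 and convexity of the exponential give $\mathbb E\exp(2^{j/2}|\Delta_j|/3)\le6$ for $j\ge1$. The bound is trivial for $j=0$. Using $(x-J)_+\le e^{x-J}$, we obtain

$$\mathbb E(|\Delta_j|-B_j)_+\le18\cdot2^{-j/2}e^{-J}.$$

Let $b^j(\omega)$ be the mean of $\Delta_j(\omega)$ clipped to $[-B_j,B_j]$, and put $\widetilde C=\sum_jb^j$. The unclipped means telescope to $\mathbb E\widehat C_{n_J}$. Therefore

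$$|\widetilde C-C|\le2^{-J/2}+62e^{-J}\le63\cdot2^{-J/2}\le15\sigma_J.$$

The uniform variable in (4) ensures that $B_j\mathbb E[\xi_{ji}\mid Z_{ji}]=b^j(x+\sqrt vZ_{ji})$. Hence $\mathbb EG(x,v)=\nabla\widetilde C_v(x)$.

The vectors $W_{ji}=\xi_{ji}Z_{ji}$ are independent, and $\mathbb P(W_{ji}\in A)\le2\,\mathbb P(Z\in A)$ for every Borel set $A$. So each has relative entropy at most $\log2$ with respect to $\mathcal N(0,I)$. By the transport inequality, couple each with a standard Gaussian $Z'_{ji}$ such that $\mathbb E\|W_{ji}-Z'_{ji}\|^2\le2$. Do this independently for different pairs $(j,i)$.

The coefficients $k_j=B_j2^{j-J}/\sigma_J$ satisfy $\sum_{j,i}k_j^2=1$. The decomposition therefore holds with

$$Z=\sum_{j,i}k_jZ'_{ji},\qquad D=\sum_{j,i}k_j(W_{ji}-Z'_{ji}-\mathbb EW_{ji}).$$

Finally, level $j$ uses at most $2^{J-j}\cdot2n_j\le4\cdot2^J/\rho$ samples. $\square$

**Proof of Lemma 6:**

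Terms $o(1)$ tend to zero with $\eta$, uniformly in all other quantities. Since $\lambda\ge\sqrt{M\eta}\ge\eta$, we have

$$n\le27\ell/\lambda\le27\ell/\eta,\qquad n^2M\le729\ell^2/\eta.$$

In particular $n\le T/2$ for small $\eta$. Since $s\le\eta^4/\ell^4$,

$$\chi:=n^2M\sqrt{ns}=O(\sqrt{\eta\ell})=o(1). \tag{8}$$

Condition on $\omega_t=x$ and relabel time $t$ as time $0$. Let $H=H_0$, and let $e$ be a unit eigenvector for its largest eigenvalue. Put

$$\mu=1+\lambda_{\max}(H)/4,\qquad A=(I+H/4)/\mu,\qquad r=1/(400Mn).$$

Since $\|H\|\le1$, we have $\|A\|\le1$ and $Ae=e$.

*Part 1: A reflected copy.* Construct a second chain $\omega'_j$ from $x$, driven by $Z'_j=Z_j-2(e^\top Z_j)e$. Draw $D'_j$ from its conditional law in (5), given the state $\omega'_j$ and the Gaussian vector $Z'_j$. The two chains have the same law. Both $D_j$ and $D'_j$ are centered given the joint past.

Let $\bar H_j$ be the average of $\nabla^2F_j$ over the segment from $\omega'_j$ to $\omega_j$. By (5), the vector $y_j=\mu^{-j}(\omega_j-\omega'_j)$ equals $\Gamma_je+W_j+R_j$, where all three terms start at zero and

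$$\begin{aligned}\Gamma_{j+1}&=\Gamma_j+2\sqrt s\,\mu^{-j-1}e^\top Z_j,\\ W_{j+1}&=AW_j+\mu^{-j-1}(D_j-D'_j),\\ R_{j+1}&=AR_j+(\bar H_j-H)y_j/(4\mu).\end{aligned}$$

*Part 2: Control of the noise.* Put $w^2=4s\sum_{j=1}^n\mu^{-2j}$ and $S_j=\sqrt s\sum_{i<j}Z_i$. Consider the following events, with maxima over $j\le n$.

1. $|\Gamma_n|\ge w/10$ and $\max|\Gamma_j|\le4w$.

   Since $\Gamma_n\sim\mathcal N(0,w^2)$, the Gaussian density bound and Kolmogorov's inequality give failure probability at most $0.08+1/16$.

2. $\max\|W_j\|\le w/40$.

   The process $\|W_j\|^2+4\cdot10^{-5}s\sum_{i=j+1}^n\mu^{-2i}$ is a nonnegative supermartingale starting at $10^{-5}w^2$. The failure probability is therefore at most $0.016$.

3. Each of $\max|e^\top S_j|$, $\max\|\sum_{i<j}D_i\|$ and $\max\|\sum_{i<j}D'_i\|$ is at most $r/2$.

   By Doob's inequality, the failure probability is $O(ns/r^2)=O(\chi^2)$.

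4. $\max\|\nabla^2C_{v_j}(x+S_j)-H\|\le1/(400n)$.

   By (2), these matrices form a centered martingale. Apply Lemma 3 to $C_{v_n}$ with $c=\sqrt{ns}$, and then Doob's inequality. The failure probability is at most $(400n)^2(nsM^2+2M\sqrt{ns})=O(\chi^2+\chi)$.

By (8), all four events hold together with probability at least $1/2$.

*Part 3: One of the chains moves.* Suppose that all four events hold, and that both $\sum_{j<n}\|g_j\|$ and $\sum_{j<n}\|g'_j\|$ are at most $2r$. By (5) and event 3, for every $j\le n$,

$$\|\omega_j-x-S_j\|\le r,\qquad\|\omega'_j-x-S_j\|\le2r. \tag{9}$$

Assumption (A2), event 4 and (6) then give

$$\|\bar H_j-H\|\le2Mr+\frac1{400n}+O(\eta/\ell^2)\le\frac1{100n},$$

where we used $n\eta/\ell^2=o(1)$. Thus $\max\|R_j\|\le\max\|y_j\|/400$. Events 1 and 2 imply $\max\|y_j\|\le5w$, and so

$$\|y_n\|\ge w\Big(\frac1{10}-\frac1{40}-\frac5{400}\Big)\ge\frac w{20}.$$

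We have $w\ge2\sqrt s/\mu$ and $\mu^{n-1}\ge e^{(n-1)\lambda/5}\ge\eta^{-5}$. For small $\eta$ we also have $\sqrt s\ge\eta^3$. Therefore $\|\omega_n-\omega'_n\|\ge\eta^{-2}/10$. But (9) bounds this distance by $3r\le1/\eta$, a contradiction.

So, with probability at least $1/2$, one of the two gradient sums exceeds $2r$. The sums have the same law, so the first does so with probability at least $1/4$. On that event, Cauchy–Schwarz gives $\sum_{j<n}\|g_j\|^2\ge4r^2/n$. The conditional expectation is thus at least $r^2/n$, as claimed. $\square$

**Proof of Theorem 2:**

The change of units replaces $(L,M,\varepsilon)$ by $(1,M/L^{3/2},\varepsilon/\sqrt L)$ and preserves the statement. So take $L=1$, and replace $M$ by $\max\{M,\eta\}$. It suffices to prove the bounds $O(\eta)$ and $O(\sqrt{M\eta})$ for small $\eta$, and then to choose $\eta_0$ small.

*Gradient.* Lemma 5 gives $\mathbb E\|g_\tau\|^2\le16/T\le16\eta^2$. By (6) and Lemma 2,

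$$\mathbb E\|\nabla C(\hat\theta)\|\le4\eta+O(\eta^2)+\eta=O(\eta).$$

*Hessian.* If $M\eta>1$, the bound follows from (A1). Otherwise, fix $\lambda\in[\sqrt{M\eta},1]$ and sum Lemma 6 over $t\le T/2$. Each $g_j$ occurs in at most $n$ of the sums, so Lemma 5 gives

$$\mathbb P(\lambda_{\max}(H_\tau)\ge\lambda)\le\frac2T\cdot8n\cdot400^2M^2n^3=O\Big(\frac{M^2\eta^2}{\lambda^4}\Big).$$

Since $\|H_\tau\|\le1$, integration in $\lambda$ yields $\mathbb E\lambda_+(H_\tau)=O(\sqrt{M\eta})$. Lemma 3 with $c=\sqrt{v_\tau}\le\eta$ gives

$$\mathbb E\|\nabla^2C(\hat\theta)-H_\tau\|^2\le\eta^2M^2+2\eta M\le3M\eta.$$

Together these prove the Hessian bound.

*Cost.* Minimality of $J$ gives $J=O(\ell)$ and $2^J=O(J^3/(s\eta^2))=O(\ell^7/\eta^6)$. By Lemma 4, the total number of samples is $O(TJ2^J/\rho)=O(\ell^{12}/(\rho\eta^8))$. $\square$

**Proof of Theorem 3:**

*Part 1: Target objectives.* Put $\alpha=1/(\Lambda p^{1/2-1/q})$ and $m=100\varepsilon/\alpha$. Then $100\le\alpha^{-2}\le p$, and the number of evaluations is $n\le\alpha^{-4}/(16\rho)$. For $a$ uniform on $\{0,\pi/2,\pi,3\pi/2\}^p$, define

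$$\psi_a(\omega)=\frac\alpha{\sqrt p}\sum_{i=1}^p\cos(m\omega_i-a_i),\qquad h_a=\frac{2+\sin\psi_a}{16}\in\Big[\frac1{16},\frac3{16}\Big].$$

We have $\|\nabla\psi_a\|\le100\varepsilon$. The Hessian of $\psi_a$ is diagonal, and $\|\nabla^2\psi_a\|_{S_q}\le10^4\varepsilon^2\Lambda$. Hence

$$\|\nabla^2h_a\|_{S_q}\le625\varepsilon^2(\Lambda+1)<L.$$

For $q=2$, the tensor $\nabla^3\psi_a$ is diagonal with entries bounded by $\alpha m^3/\sqrt p\le10^6\varepsilon^3\Lambda$. For a unit vector $w$, the chain rule then gives

$$\|\nabla^3h_a[w]\|_F\le10^6\varepsilon^3(4\Lambda+1)/16<160L\varepsilon.$$

Call $\omega$ *exceptional* for $a$ if $|\psi_a(\omega)|\ge1$ or $p^{-1}\sum_i\sin^2(m\omega_i-a_i)\le1/4$. At every other point,

$$\|\nabla h_a\|\ge50\varepsilon\cos(1)/16>1.68\,\varepsilon.$$

For fixed $\omega$, the cosines are independent with mean zero, and the squared sines are independent with mean $1/2$. By Hoeffding's inequality, $\omega$ is exceptional with probability at most

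$$2e^{-1/(2\alpha^2)}+e^{-p/8}\le3e^{-1/(8\alpha^2)}. \tag{10}$$

*Part 2: Realization by a continuous return.* Divide the torus of side $2\pi/m$ into congruent small cubes. Given $a$, mark each cube independently with probability $\rho h_a(\text{its center})$. On every marked cube place a continuous $[0,1]$-valued bump that vanishes on the boundary. Choose the bumps so that their average over a cube tends to one as the mesh shrinks. Let $\phi$ be their sum, extended periodically.

The Fourier coefficients of $\phi-\rho h_a$ are bounded by one, and each tends to zero in mean square with the mesh. The same holds with the indicator of the marked cubes in place of $\phi$. Gaussian smoothing multiplies these coefficients by rapidly decreasing factors. For fixed $\sigma$, both smoothed functions therefore converge in probability to $\rho(h_a)_{\sigma^2}$, uniformly together with three derivatives.

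With probability tending to one, $\mathbb P_\omega(\phi>0)<\rho$ for all $\omega$. In that case (1) gives $C=\phi_{\sigma^2}/\rho$, which is smooth. Choose first $\sigma$ and then the mesh small enough. With probability at least $0.99$, $C$ then satisfies the stated derivative bounds, and $\sup\|\nabla C-\nabla h_a\|\le0.01\varepsilon$. Call such a $\phi$ *admissible*.

*Part 3: Information.* At each evaluation, reveal the mark of the queried cube. This determines the answer. Encode each $a_i$ by two bits so that flipping either changes $a_i$ by $\pm\pi/2$ modulo $2\pi$. One flip changes $h_a$ by at most $\sqrt2\,\alpha/(16\sqrt p)$.

The relative entropy between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$, and here $y(1-y)\ge\rho/32$. A new cube therefore contributes at most $\rho\alpha^2/(4p)$, and a repeated cube contributes nothing. By the chain rule, the transcript laws for neighbouring values of $a$ have relative entropy at most $n\rho\alpha^2/(4p)$.

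Fix the algorithm's internal randomness. Apply the inequality of Gross to the square root of the probability of each transcript, viewed as a function of the $2p$ bits, and sum over transcripts. Since $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P,Q)$, the mutual information satisfies

$$I(a;\hat\theta)\le\frac12\cdot2p\cdot\frac{n\rho\alpha^2}{4p}\le\frac{\alpha^{-2}}{64}.$$

By (10) and the data processing inequality,

$$\mathbb P(\hat\theta\text{ is exceptional for }a)\le\frac{\alpha^{-2}/64+\log2}{\alpha^{-2}/8-\log3}\le\frac14.$$

Consequently

$$\mathbb E\big[\|\nabla C(\hat\theta)\|\,\mathbb I_{\{\phi\text{ admissible}\}}\big]\ge0.74\cdot1.67\,\varepsilon>\varepsilon.$$

Some admissible $\phi$ therefore has $\mathbb E\|\nabla C(\hat\theta)\|>\varepsilon$. $\square$
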